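\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\en}[1]{|\!|\!|#1|\!|\!|}

\title{\bf One Layer for All Depths: A Short Proof of the\\
Asymptotic $\varepsilon$-Optimality of the iUzawa-Net}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
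\maketitle

\noindent{\bf Abstract.}
We give a short proof of the main theorem of Song, Yuan, Yue, and Zeng on the iUzawa-Net, an unrolled solver for nonsmooth optimal control of linear partial differential equations (PDEs). The theorem says that a network with tied weights can track an inexact Uzawa method and reach accuracy $\varepsilon$ after $O(\log(1/\varepsilon))$ layers, uniformly over a compact set of data. We observe that the Uzawa step is a strict contraction in a weighted norm, and remains one when its operators are suitably truncated. The truncated operators are easy to approximate on bounded sets, and a triangle inequality then gives the theorem. The only result we need from neural network theory is the density of shallow ReLU networks in finite dimensions. The argument also yields a stronger conclusion: the shared layer can be chosen independently of the depth.

\medskip
\noindent{\bf Keywords:} optimal control, inexact Uzawa method, algorithm unrolling, weight tying, neural operator.

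\section{Introduction}

When a control problem must be solved for many different data, it is attractive to unroll an iterative solver into a neural network and learn its expensive parts. Song, Yuan, Yue, and Zeng \cite{SYYZ} did this for an inexact Uzawa method, and proved that their network can be accurate while following the algorithm layer by layer with shared weights. The purpose of this paper is to simplify that proof.

\subsection{Model}

Let $\Omega\subset\bR^d$ be a bounded Lipschitz domain and let $H=L^2(\Omega)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. For a positive operator $A$, write $\|v\|_A^2=\langle Av,v\rangle$. Given data $z=(y_d,f)\in H\times H$, the problem is
\begin{equation}\label{eq:model}
\min_{u\in H}\ \tfrac12\|S(u+f)-y_d\|^2+\tfrac12\|u\|_N^2+\theta(u).
\end{equation}
The PDE enters through its solution operator $S$, which may be any bounded linear operator on $H$. The operator $N$ is bounded and self-adjoint with $N\succeq c_0I$ for some $c_0>0$, and $\theta:H\to\bR\cup\{+\infty\}$ is proper, convex, and lower semicontinuous. The unique minimizer $u^*=T(y_d,f)$ and the dual variable $p^*$ are characterized by
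\begin{equation}\label{eq:opt}
0\in Nu^*+\partial\theta(u^*)+S^*p^*,\qquad p^*=S(u^*+f)-y_d.
\end{equation}

\subsection{The iUzawa-Net and Its Existing Analysis}

Fix $\tau\ge0$ and a bounded self-adjoint operator $Q_S$ with
\begin{equation}\label{eq:adm}
Q_S\succeq I+SN^{-1}S^*,
\end{equation}
and put $Q_A=N+\tau I$, $J=(Q_A+\partial\theta)^{-1}$, and $\cQ_S=Q_S^{-1}$. For maps $\cS,\cA,\cQ_A:H\to H$, the \emph{layer with modules} $(\cS,\cA,\cQ_A)$ sends a pair $w=(u,p)$ and data $z=(y_d,f)$ to $(u^+,p^+)$, where
\begin{equation}\label{eq:layer}
u^+=\cQ_A\big(\tau u-\cA(p)\big),\qquad p^+=p+\cQ_S\big(\cS(u^++f)-p-y_d\big).
\end{equation}
The layer with modules $(S,S^*,J)$ is one step of the inexact Uzawa method. We denote it by $F(w,z)$. An \texttt{iUzawa-Net} of depth $L$ composes $L$ layers in which $\cS,\cA,\cQ_A,\cQ_S$ are networks of the types recalled in Section~\ref{sec:modules}. Starting from $w^0$, which is $0$ by default, it produces the layer outputs $w^k=(u^k,p^k)$, $1\le k\le L$.

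The main theorem of \cite{SYYZ} is Theorem~4.16 there. It provides networks with identical layers for which $w^{k+1}$ is always within $\delta$ of $F(w^k,z)$, and $u^k$ is within $\varepsilon$ of $u^*$ after $O(\log(1/\varepsilon))$ layers. The obstacle is a circularity: universal approximation holds on a compact set fixed in advance, while the inputs of the shared layer depend on that layer itself.

The proof in \cite{SYYZ}, the only one we know of, resolves this with sequences of networks that converge on every compact set, and with a chain of $L$ compact sets containing the images under all members of these sequences. It draws on the universality theorem for Fourier neural operators (FNOs) \cite{KLM} and on the calculus of graphical limits \cite{RW}. The rate comes from a descent inequality in a seminorm, extending \cite{SYY}, combined with an error bound for the optimality system. As its authors point out, the resulting layer depends on $L$.

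\subsection{Contractive Iterations and Neural Operators}

Several of our tools have precedents. Dirren et al.\ \cite{DBGLD} prove contractivity of related primal-dual methods by absorbing the gain from strong monotonicity into the norm. Our Lemma~\ref{lem:contr} applies this idea to the kind of energy computation found in \cite{SYY} and \cite[Lemma~4.3]{SYYZ}.

Weight-tied neural operators that emulate fixed-point iterations appear in \cite{FTO,MPKLLR,NS}. The closest construction to ours is that of Furuya, Taniguchi, and Okuda \cite{FTO} for parabolic equations. They truncate the Green function in a Picard iteration and then replace the nonlinearity by a network. They assume that the kernel expansion converges in norm, whereas our $S$ need not be compact.

Lanthaler, Li, and Stuart \cite{LLS} showed that a spatial average is the only nonlocal operation a neural operator needs. Lemma~\ref{lem:fno} is an explicit linear instance of this fact, obtained with the classical device of difference quotients of the activation \cite{Pinkus}. In Lemma~\ref{lem:res}, clipping the input with ReLU units is taken from \cite[Lemma~4.13]{SYYZ}, and the passage from convergence of graphs to convergence of resolvents is classical \cite[Chapter~12]{RW}. We prove all of these facts in the form in which we use them.

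\subsection{Methodology}

We place a truncated step $F_n$ between the Uzawa step $F$ and the network layer $\cL$. In $F_n$, the operator $S$ is replaced by one of finite rank and the input of $J$ is clipped. Three facts then suffice:
\begin{itemize}
\item $F_n$ is close to $F$ on the exact trajectories, which form a totally bounded set independent of any network;
\item $F_n$ is a contraction, with the same factor as $F$;
\item $\cL$ can be made close to $F_n$ on any \emph{bounded} set, hence on a full neighborhood of those trajectories.
\end{itemize}
By the triangle inequality the network never leaves this neighborhood, so the circularity does not arise.

\subsection{Contributions}

Theorem~\ref{thm:main} contains \cite[Theorem~4.16]{SYYZ}, for the same architecture and with no additional hypothesis. Three short lemmas and one proposition replace the ten preparatory results of \cite[Section~4]{SYYZ}. No result of \cite{SYYZ} and no universality theorem for operators is used. In addition, one layer serves all depths, and its modules have fixed depth: two Fourier layers for $\cS$ and $\cA$, and two ReLU layers for $\cQ_A$. We do not revisit the separate result \cite[Theorem~3.8]{SYYZ} on networks without tracking or tying.

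\subsection{Organization}

Section~\ref{sec:modules} recalls the modules and the assumptions. Section~\ref{sec:approx} approximates the truncated operators. Section~\ref{sec:main} proves the contraction estimate and the main theorem, and Section~\ref{sec:concl} concludes.

\section{iUzawa-Net: Modules and Assumptions}\label{sec:modules}

The architectures below are those of \cite[Section~2]{SYYZ}. As there, we take $\overline\Omega\subset(0,2\pi)^d$ and regard $\Omega$ as a subset of the torus $\bT^d$. The extension of $v\in H$ by zero is denoted by $\tilde v$.

\subsection{Architecture for \texorpdfstring{$\cS$ and $\cA$}{S and A}}

These modules are FNOs \cite{Li}. An FNO with $m_p$ channels and $\ell_0$ Fourier layers maps $v$ to $(Qv^{(\ell_0)})|_\Omega$, where
\begin{equation*}
v^{(0)}=P\tilde v,\qquad v^{(\ell+1)}=\sigma\big(\mathcal K_\ell v^{(\ell)}+W_\ell v^{(\ell)}+b_\ell\big).
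\end{equation*}
Here $P\in\bR^{m_p\times1}$, $Q\in\bR^{1\times m_p}$, $W_\ell\in\bR^{m_p\times m_p}$, $b_\ell\in L^2(\bT^d;\bR^{m_p})$, and $\mathcal K_\ell$ is a matrix-valued Fourier multiplier with finitely many modes. The activation $\sigma$ is a fixed smooth, globally Lipschitz, nonpolynomial function.

We only need the class $\mathfrak F$ of FNOs with $\ell_0=2$ that use the zero mode alone, so that $\mathcal K_\ell v=R_\ell\int_{\bT^d}v\,dx$ with real matrices $R_\ell$. Placing channels side by side shows that $\mathfrak F$ is a vector space.

\subsection{Architecture for \texorpdfstring{$\cQ_S$}{QS}}

With $\mathcal F$ denoting the Fourier transform, this module is the self-adjoint coercive operator
\begin{equation*}
\cQ_Sv=\big(\gamma+|VP|^2\big)v+\mathcal F^{-1}\big(|\Phi P|^2\mathcal F\tilde v\big)\big|_\Omega,
\end{equation*}
specified by $\gamma>0$, a vector $P$, a matrix $V$, and a finitely supported matrix symbol $\Phi$ with $\Phi(-k)=\overline{\Phi(k)}$. Call it \emph{admissible} if $Q_S=\cQ_S^{-1}$ satisfies \eqref{eq:adm}. For example, $V=0$, $\Phi=0$, and $\gamma\le(1+\|S\|^2/c_0)^{-1}$ give an admissible module. The theorem in \cite{SYYZ} is proved by selecting an admissible module and tracking the Uzawa method with $Q_S=\cQ_S^{-1}$. From now on we fix an \emph{arbitrary} admissible module.

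\subsection{Architecture for \texorpdfstring{$\cQ_A$}{QA}}

The following assumption is in force throughout.

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}
\item[(i)] $N$ is multiplication by a function $\lambda\in L^\infty(\Omega)$ with $\lambda\ge c_0$.
\item[(ii)] $\theta(u)=\int_\Omega\psi_{\mu(x)}(u(x))\,dx$, where $\mu\in L^\infty(\Omega;\bR^m)$ takes values in a closed set $E$, and each $\psi_\xi:\bR\to\bR\cup\{+\infty\}$, $\xi\in E$, is proper, convex, and lower semicontinuous.
\item[(iii)] If $\xi_j\to\xi$ in $E$ and $g\in\partial\psi_\xi(r)$, then there are $r_j\to r$ and $g_j\to g$ with $g_j\in\partial\psi_{\xi_j}(r_j)$.
\end{enumerate}
\end{assumption}

Parts (i) and (ii) are \cite[Assumption~2.2]{SYYZ}. Part (iii) is one of the two inclusions that make up the graphical continuity required in \cite[Assumption~4.10]{SYYZ}.

The module $\cQ_A$ acts pointwise by $\cQ_A(v)(x)=\cN(v(x),\mu(x),\lambda(x))$. Here $\cN:\bR^{m+2}\to\bR$ is a ReLU network in which skip connections pass the input to every layer.

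\section{Uniform Approximation of Truncated Operators}\label{sec:approx}

We show that, after truncation, the operators in the Uzawa step can be approximated without any compactness of the inputs.

\subsection{Operators of Finite Rank}

\begin{lemma}\label{lem:fno}
Let $B:H\to H$ be bounded, linear, and of finite rank. For every bounded set $D\subset H$ and $t>0$, there is $\cG\in\mathfrak F$ with $\|\cG(v)-Bv\|\le t$ for all $v\in D$.
\end{lemma}

\begin{proof}
Since $\sigma$ is not affine, there are $r_0,r_1$ with $\sigma'(r_0)\ne\sigma'(r_1)$. For measurable $A\subset\Omega$, the function $\sigma'(r_0+(r_1-r_0)\mathbf 1_A)-\sigma'(r_0)$ is a nonzero multiple of $\mathbf 1_A$. Hence the functions $\sigma'(a)$ with $a\in L^\infty(\bT^d)$, restricted to $\Omega$, span a dense subspace of $H$. It follows that $B$ is a limit in operator norm of linear combinations of the operators
\begin{equation*}
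v\mapsto\langle\sigma'(a),v\rangle\,\sigma'(b),\qquad a,b\in L^\infty(\bT^d).
\end{equation*}
As $\mathfrak F$ is a vector space, it suffices to treat one such operator. For $h>0$, set
\begin{equation*}
\alpha_h(v)=\int_{\bT^d}\big(\sigma(a+h\tilde v)-\sigma(a)\big)\,dx,\qquad
\cG_h(v)=\frac{\sigma(b+\alpha_h(v))-\sigma(b)}{h}\bigg|_\Omega .
\end{equation*}
Then $\cG_h\in\mathfrak F$: take two channels and
\begin{equation*}
P=\binom h0,\quad W_0=I,\quad R_0=W_1=0,\quad
R_1=\begin{pmatrix}1&-1\\0&0\end{pmatrix},\quad
b_0=\binom aa,\quad b_1=\binom bb,\quad Q=\frac1h(1,-1).
\end{equation*}
For $r$ in a bounded interval and all $s\in\bR$, we have $|\sigma(r+s)-\sigma(r)-\sigma'(r)s|\le Cs^2$. This follows from Taylor's formula if $|s|\le1$ and from the Lipschitz bound if $|s|>1$. Applying it twice gives, uniformly for $v\in D$ as $h\to0$,
\begin{equation*}
\alpha_h(v)=h\langle\sigma'(a),v\rangle+O(h^2),\qquad
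\big\|\cG_h(v)-\langle\sigma'(a),v\rangle\sigma'(b)\big\|_{L^\infty(\Omega)}=O(h).\qedhere
\end{equation*}
\end{proof}

\subsection{The Clipped Resolvent}

We use the classical density theorem: \emph{every continuous function on a compact subset of a Euclidean space is a uniform limit of ReLU networks with one hidden layer} (\cite[Theorem~3.1]{Pinkus}, together with Tietze's extension theorem). Let
\begin{equation*}
\pi_n(s)=(s+n)_+-(s-n)_+-n
\end{equation*}
be the projection of $\bR$ onto $[-n,n]$, and put $J_n(v)=J(\pi_n\circ v)$.

\begin{lemma}\label{lem:res}
The operator $J$ is single-valued and defined on all of $H$, and the following hold.
\begin{enumerate}
\item[(i)] Each $G\in\{J,J_1,J_2,\dots\}$ satisfies
\begin{equation}\label{eq:firm}
\|G(v)-G(v')\|_{Q_A}^2\le\langle G(v)-G(v'),v-v'\rangle,\qquad v,v'\in H.
\end{equation}
In particular, these maps are $c_0^{-1}$-Lipschitz, and $J_n(v)\to J(v)$ for every $v\in H$.
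\item[(ii)] For every $n$ and $t>0$, there is a module $\cQ_A$ with two ReLU layers such that $\|\cQ_A(v)-J_n(v)\|\le t$ for all $v\in H$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $(s,\xi,\eta)\in\bR\times E\times[c_0,\infty)$, let $\phi(s,\xi,\eta)$ be the minimizer of $r\mapsto\frac12(\eta+\tau)r^2-sr+\psi_\xi(r)$. It is the unique $r$ with $s-(\eta+\tau)r\in\partial\psi_\xi(r)$. Monotonicity of $\partial\psi_\xi$ gives
\begin{equation}\label{eq:slope}
0\le\phi(s,\xi,\eta)-\phi(s',\xi,\eta)\le\frac{s-s'}{\eta+\tau}\qquad\text{for }s\ge s'.
\end{equation}
The function $\phi$ is continuous. Indeed, let $(s_j,\xi_j,\eta_j)\to(s,\xi,\eta)$, put $r=\phi(s,\xi,\eta)$ and $g=s-(\eta+\tau)r$, and take $r_j,g_j$ from Assumption~\ref{ass}(iii). Then $r_j=\phi(s_j',\xi_j,\eta_j)$ with $s_j'=g_j+(\eta_j+\tau)r_j\to s$. By \eqref{eq:slope}, $|\phi(s_j,\xi_j,\eta_j)-r_j|\le|s_j-s_j'|/c_0\to0$, so $\phi(s_j,\xi_j,\eta_j)\to r$.

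Almost all values of $(\mu,\lambda)$ lie in a compact set $Z\subset E\times[c_0,\infty)$. For $v\in H$, the function $u=\phi(v,\mu,\lambda)$ is measurable and $|u|\le\max_Z|\phi(0,\cdot)|+|v|/c_0$, so $u\in H$. Integrating the pointwise subgradient inequality gives $v-Q_Au\in\partial\theta(u)$. This inclusion has at most one solution because $Q_A+\partial\theta$ is strongly monotone. Thus $J(v)=\phi(v,\mu,\lambda)$.

(i) Since $\pi_n$ is nondecreasing and $1$-Lipschitz, \eqref{eq:slope} also holds for $\phi(\pi_n(\cdot),\xi,\eta)$. In both cases the increment $\Delta$ in \eqref{eq:slope} satisfies $(\eta+\tau)\Delta^2\le\Delta\,(s-s')$, and integration yields \eqref{eq:firm}. The Lipschitz bound follows by Cauchy--Schwarz, and the convergence follows from $\pi_n\circ v\to v$ in $H$.

(ii) Choose a ReLU network $\cN_0$ with one hidden layer such that $|\cN_0-\phi|\le t|\Omega|^{-1/2}$ on $[-n,n]\times Z$, and take $\cN(s,\xi,\eta)=\cN_0(\pi_n(s),\xi,\eta)$. Its first ReLU layer computes $(s\pm n)_+$, and the skip connection supplies $(\xi,\eta)$ to the second.
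\end{proof}

\section{Asymptotic \texorpdfstring{$\varepsilon$}{epsilon}-Optimality with One Shared Layer}\label{sec:main}

We first recall the two properties in \cite[Definitions~4.1 and~4.2]{SYYZ}. For $K\subset H\times H$, let
\begin{equation*}
X_K=\big\{(w^0,z):\ z\in K,\ w^0=(u^0,p^0),\ (p^0,u^0)\in K\cup\{0\}\big\}.
\end{equation*}

\begin{definition}
An \texttt{iUzawa-Net} of depth $L$ is \emph{$(K,\delta)$-tracking} if, for all $(w^0,z)\in X_K$ and $0\le k<L$, both components of $w^{k+1}-F(w^k,z)$ have norm at most $\delta$. It is \emph{weight tying} if all its layers have the same parameters.
\end{definition}

\subsection{Contractivity of the Uzawa Step}

For $w=(u,p)$, set $\en{w}^2=\|u\|_{Q_A}^2+\|p\|_{Q_S}^2$. This is an equivalent norm on $H\times H$, also when $\tau=0$. Fix $\kappa\ge1$ and $\rho\in(0,1)$ such that
\begin{equation}\label{eq:const}
\frac{\|u\|+\|p\|}{\kappa}\le\en{w}\le\kappa\max\{\|u\|,\|p\|\},\qquad
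\rho^2\ge\max\Big\{\frac{\tau}{c_0+\tau},\ 1-\frac1{\|Q_S\|}\Big\}.
\end{equation}

\begin{lemma}\label{lem:contr}
Let $B$ be a bounded linear operator with $I+BN^{-1}B^*\preceq Q_S$, and let $G:H\to H$ satisfy \eqref{eq:firm}. For each fixed $z$, the layer with modules $(B,B^*,G)$ is $\rho$-Lipschitz in $w$ with respect to $\en{\cdot}$.
\end{lemma}

\begin{proof}
Let $(a,b)$ be the difference of two inputs and $(a^+,b^+)$ the difference of their outputs. By \eqref{eq:firm}, $\|a^+\|_{Q_A}^2\le\langle a^+,\tau a-B^*b\rangle$. Doubling this and using $2\langle a^+,a\rangle\le\|a^+\|^2+\|a\|^2$ gives
\begin{equation}\label{eq:primal}
\|a^+\|_{Q_A}^2\le\tau\|a\|^2-\|a^+\|_N^2-2\langle Ba^+,b\rangle.
\end{equation}
The increment $q=b^+-b$ satisfies $Q_Sq=Ba^+-b$. By Cauchy--Schwarz,
\begin{equation*}
\|q\|_{Q_S}^2=\langle B^*q,a^+\rangle-\langle q,b\rangle
\le\big(\|B^*q\|_{N^{-1}}^2+\|q\|^2\big)^{1/2}\big(\|a^+\|_N^2+\|b\|^2\big)^{1/2}.
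\end{equation*}
The first factor is at most $\|q\|_{Q_S}$ by hypothesis, so $\|q\|_{Q_S}^2\le\|a^+\|_N^2+\|b\|^2$. Therefore
\begin{equation}\label{eq:dual}
\|b^+\|_{Q_S}^2=\|b\|_{Q_S}^2+2\langle Ba^+-b,b\rangle+\|q\|_{Q_S}^2
\le\|b\|_{Q_S}^2-\|b\|^2+\|a^+\|_N^2+2\langle Ba^+,b\rangle.
\end{equation}
Adding \eqref{eq:primal} and \eqref{eq:dual}, and using \eqref{eq:const}, we obtain
\begin{equation*}
\en{(a^+,b^+)}^2\le\tau\|a\|^2+\|b\|_{Q_S}^2-\|b\|^2\le\rho^2\en{(a,b)}^2.\qedhere
\end{equation*}
\end{proof}

In particular, $F(\cdot,z)$ is a $\rho$-contraction. Its fixed-point equation is \eqref{eq:opt}, so its fixed point is $w^*=(u^*,p^*)$. Now let $K$ be compact, and define the exact iterates by $\hat w^0=w^0$ and $\hat w^{k+1}=F(\hat w^k,z)$. Since $F$ is continuous and $X_K$ is compact, there is $M>0$ with $\en{\hat w^1-\hat w^0}\le(1-\rho)M$ on $X_K$. Summing a geometric series gives, for all $(w^0,z)\in X_K$,
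\begin{equation}\label{eq:tail}
\en{\hat w^l-\hat w^k}\le M\rho^k\quad(l\ge k),\qquad \en{w^*-w^0}\le M.
\end{equation}

\subsection{Algorithm Tracking at All Depths}

\begin{proposition}\label{prop:track}
For every compact $K\subset H\times H$ and $\delta>0$, there are $\cS,\cA\in\mathfrak F$ and a module $\cQ_A$ with two ReLU layers such that the weight tying \texttt{iUzawa-Net} with these modules is $(K,\delta)$-tracking for every depth $L$.
\end{proposition}

\begin{proof}
Put $r=\delta/(2\kappa)$ and $\beta=(1-\rho)r/2$, and let
\begin{equation*}
\Gamma=\{(\hat w^k,z):\ (w^0,z)\in X_K,\ k\ge0\},\qquad
\Gamma_r=\{(w,z):\ \en{w-\hat w}\le r\text{ for some }(\hat w,z)\in\Gamma\}.
\end{equation*}
The part of $\Gamma$ with $k\le j$ is compact, being a finite union of continuous images of $X_K$. By \eqref{eq:tail}, the rest lies within $M\rho^j$ of that part. Hence $\Gamma$ is totally bounded and $\Gamma_r$ is bounded.

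\smallskip
\emph{Step 1: truncation.}
Let $\Pi_n$ be the orthogonal projection onto the span of the first $n$ vectors of an orthonormal basis of $H$, and set $S_n=SN^{-1/2}\Pi_nN^{1/2}$. Then $S_n$ has finite rank and
\begin{equation*}
S_nN^{-1}S_n^*=SN^{-1/2}\Pi_nN^{-1/2}S^*\preceq SN^{-1}S^*.
\end{equation*}
By Lemmas~\ref{lem:res}(i) and~\ref{lem:contr}, the layer $F_n$ with modules $(S_n,S_n^*,J_n)$ is a $\rho$-contraction in $w$. These modules converge pointwise to $(S,S^*,J)$ and have uniformly bounded Lipschitz constants. So the $F_n$ have a common Lipschitz constant in $(w,z)$ and converge pointwise to $F$, hence uniformly on the totally bounded set $\Gamma$. Fix $n$ such that
\begin{equation}\label{eq:trunc}
\en{F_n-F}\le\beta\quad\text{on }\Gamma.
\end{equation}

\emph{Step 2: approximation.}
Let $u^+$ be the first component of $F_n(w,z)$, and put $c=1+c_0^{-1}$. Take a bounded set $D\subset H$ that contains $p$ and the closed ball of radius $c$ about $u^++f$ for every $(w,z)\in\Gamma_r$. For $0<t\le1$, Lemmas~\ref{lem:fno} and~\ref{lem:res}(ii) give $\cS$ and $\cA$ within $t$ of $S_n$ and $S_n^*$ on $D$, and $\cQ_A$ within $t$ of $J_n$ on $H$. Let $\cL$ be the layer with these modules. On $\Gamma_r$, the first components of $\cL$ and $F_n$ differ by at most $t+c_0^{-1}t=ct$. The argument of $\cS$ in \eqref{eq:layer} thus lies in $D$, and the second components differ by at most $\|\cQ_S\|(1+c\|S_n\|)t$. Fix $t$ so small that
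\begin{equation}\label{eq:net}
\en{\cL-F_n}\le\beta\quad\text{on }\Gamma_r.
\end{equation}

\emph{Step 3: tracking.}
Let $(w^0,z)\in X_K$ and $w^{k+1}=\cL(w^k,z)$. We suppress $z$ and claim that $\en{w^k-\hat w^k}\le r$ for all $k$. This is clear for $k=0$. If it holds for $k$, then $(w^k,z)\in\Gamma_r$, and \eqref{eq:net}, the contractivity of $F_n$, and \eqref{eq:trunc} give
\begin{align*}
\en{w^{k+1}-\hat w^{k+1}}
&\le\en{\cL(w^k)-F_n(w^k)}+\en{F_n(w^k)-F_n(\hat w^k)}+\en{F_n(\hat w^k)-F(\hat w^k)}\\
&\le\beta+\rho r+\beta=r.
\end{align*}
This proves the claim. Consequently, for every $k\ge0$,
\begin{equation*}
\en{w^{k+1}-F(w^k)}\le\en{w^{k+1}-\hat w^{k+1}}+\en{F(\hat w^k)-F(w^k)}\le2r=\delta/\kappa .
\end{equation*}
By \eqref{eq:const}, both components of $w^{k+1}-F(w^k)$ have norm at most $\delta$.
\end{proof}

\subsection{Asymptotic \texorpdfstring{$\varepsilon$}{epsilon}-Optimality of the Layer Outputs}

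\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, let $K\subset H\times H$ be compact, and let $\varepsilon>0$. With the constants $\kappa,\rho,M$ of \eqref{eq:const} and \eqref{eq:tail}, which do not depend on $\varepsilon$, set
\begin{equation*}
\delta_0=\frac{1-\rho}{2\kappa^2}\,\varepsilon,\qquad
L_0=\max\Big\{1,\Big\lceil\frac{\log(2\kappa M/\varepsilon)}{\log(1/\rho)}\Big\rceil\Big\}=O(\log(1/\varepsilon)).
\end{equation*}
For every $0<\delta<\delta_0$ there is a single network layer with the following property. For every $L\ge L_0$, the weight tying \texttt{iUzawa-Net} formed from $L$ copies of it is $(K,\delta)$-tracking, and its layer outputs satisfy
\begin{equation*}
\|u^k-T(y_d,f)\|+\|p^k-p^*\|<\varepsilon\qquad\text{for all }(y_d,f)\in K\text{ and }L_0\le k\le L.
\end{equation*}
The same bound holds for every $(K,\delta)$-tracking network of depth $L$ and every initialization allowed in $X_K$.
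\end{theorem}

\begin{proof}
Proposition~\ref{prop:track} provides the layer. For any $(K,\delta)$-tracking network and $(w^0,z)\in X_K$, Lemma~\ref{lem:contr} gives
\begin{equation*}
\en{w^{k+1}-w^*}\le\en{w^{k+1}-F(w^k,z)}+\en{F(w^k,z)-F(w^*,z)}\le\kappa\delta+\rho\,\en{w^k-w^*}.
\end{equation*}
Iterating, and using \eqref{eq:const} and \eqref{eq:tail}, we get
\begin{equation*}
\|u^k-u^*\|+\|p^k-p^*\|\le\kappa M\rho^k+\frac{\kappa^2\delta}{1-\rho}.
\end{equation*}
The first term is at most $\varepsilon/2$ for $k\ge L_0$, and the second is less than $\varepsilon/2$.
\end{proof}

The extension to Sobolev data in \cite{SYYZ} follows in the same way as there.

\begin{corollary}
Theorem~\ref{thm:main} also holds for $K=B\times B$, where $B$ is a bounded subset of the Sobolev space $H^s(\Omega)$ and $s>0$.
\end{corollary}

\begin{proof}
On a bounded Lipschitz domain, the embedding $H^s(\Omega)\hookrightarrow L^2(\Omega)$ is compact by the Rellich--Kondrachov theorem. Apply Theorem~\ref{thm:main} to the closure of $K$ in $H\times H$.
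\end{proof}

\section{Conclusions}\label{sec:concl}

The asymptotic $\varepsilon$-optimality of the weight tying \texttt{iUzawa-Net} follows from a contraction estimate that survives truncation. Compactness is needed only for the trajectories of the exact algorithm, and the network layer requires no Lipschitz or compactness estimate of its own. The layer obtained in this way can be repeated indefinitely without losing the error bound. Like the result of \cite{SYYZ}, ours is an existence statement: it does not bound the widths of the modules or describe the outcome of training.

\end{document}
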